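\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\mb}{\bar m}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\del}{\mathrm{del}}
\newcommand{\des}{\mathrm{des}}
\newcommand{\sam}{\mathrm{sam}}
\newcommand{\ret}{\psi^{\mathrm{ret}}}
\newcommand{\het}{\psi^{\mathrm{het}}}
\newcommand{\mom}{\psi^{\mathrm{mom}}}
\newcommand{\iid}{\psi^{\mathrm{iid}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
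\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Exactness under Attrition:\\ Optimal Randomization Tests for Always-Reporters with Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how large an effect on always-reporters must be before an exact randomization test can detect it. The experiment has $n$ units, $d$ outcomes, monotone attrition, and a share $\eps$ of units who report only if treated. Size is controlled in every finite population, and power is evaluated under a Gaussian shift. Up to logarithms, the optimal threshold for the squared norm of the effect is $\sqrt d/n+\eps^2+\eps^{3/2}\sqrt{d/n}$. We prove two separations. First, worst-case p-values that delete the hypothesized if-reporters have $\eps$ in place of $\eps^{3/2}$, whatever statistic and pretest they use. A test that retains these units is optimal, and for $d\le n$ it can be made robust to heterogeneous effects at the same rate. Second, tests that need only be valid under random sampling can detect polynomially smaller effects than any exact randomization test. When $d=n$ and $\eps\ge n^{-1/6}$, the thresholds for the three classes are $\eps$, $\eps^{3/2}$ and $\eps^2$. We also give a closed-form exact test, with no search over latent strata, that is optimal for $\eps\ge n^{-1/4}$.
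\end{abstract}

\section{Introduction}

Experiments lose units between assignment and follow-up, and those that remain need not be comparable across arms. Under the monotonicity assumption of Lee \cite{lee}, treatment may induce a unit to report but never deters it. The natural target is then the effect on \emph{always-reporters}, whose outcomes would be seen in either arm. The treated arm mixes them with \emph{if-reporters}, who report only when treated, and the data do not say which unit is which.

Chang and Yu \cite{cy} give a finite-sample solution. They list the sets of always-reporters that the data allow, run a randomization test on each set, and report the largest p-value. The test is exact under the sharp null and asymptotically valid under the weak null. Their theory concerns size, and it leaves two questions about power. How much is lost by this way of handling the latent set? And how much is lost by demanding validity in every finite population, instead of on average over random samples? Without attrition, the second loss is known to be negligible in many problems \cite{hoeff52,kbw}.

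This paper answers both questions, at the level of rates, for experiments that record $d$ outcomes per respondent. A unit that misses a survey misses every item on it. One latent set therefore governs all $d$ outcomes, and the method of \cite{cy} applies once a multivariate statistic is chosen. Let $\eps$ be the share of if-reporters. We find, up to logarithms, the smallest detectable squared norm of the effect for three nested classes of tests:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Class of tests & Detection threshold\\
\hline
Worst-case tests that delete if-reporters & $\sqrt d/n+\eps^2+\eps\sqrt{d/n}$\\
Tests exact in every finite population & $\sqrt d/n+\eps^2+\eps^{3/2}\sqrt{d/n}$\\
Tests exact under random sampling & $\sqrt d/n+\eps^2+\min\{\eps^{3/2},\eps^{1/2}n^{-1/4}\}\sqrt{d/n}$\\
\hline
\end{tabular}
\end{center}
The first term is the threshold without attrition, and the second is the order of the squared Lee bounds. For a fixed number of outcomes these two terms dominate and the classes agree. With many outcomes both losses are polynomial in $n$.

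The first loss can be avoided. It is caused by deleting the hypothesized if-reporters, which lets the worst case remove the units best aligned with the realized noise. If these units stay in the statistic and are held fixed during re-randomization, their choice has only a second-order effect. The resulting test is optimal among all exact tests. A variant keeps both of the guarantees sought in \cite{cy}.

The second loss cannot be avoided, and proving this is the main technical step. A treatment effect can always be written as a \emph{signed} mixture of null populations. We show that the negative part of this mixture almost cancels once the direction of the effect is averaged out. There are thus genuine finite populations, with no effect on any always-reporter, whose experiments look like experiments with an effect. No independently sampled population can do the same.

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:setup} defines the problem, Section~\ref{sec:proc} the tests, and Section~\ref{sec:guar} states the results. Section~\ref{sec:impl} covers computation and limitations. Proofs are in the appendix.

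\subsection{Related Literature}\label{sec:lit}

Randomization tests for latent strata or with attrition appear in \cite{nh,lsy,cy}; the device of maximizing a p-value after a pretest is from \cite{bb}. Lee bounds for non-scalar outcomes are studied under random sampling in \cite{koo}; see also \cite{sem}. Bugni, Canay and Kim \cite{bck} construct permutation tests for a broad class of sampling hypotheses, which includes ours, by proving validity in every finite population. We know of no earlier minimax rates for these problems with growing $d$. Like Rosenbaum \cite{ros}, we require validity under arbitrary selection and measure power when selection happens to be harmless.

The closest technical work is on robust mean testing, where one tests $\N(0,I_d)$ against a shift and an adversary corrupts a fraction $\eps$ of the data under either hypothesis. Narayanan \cite{nar} obtains the term $\eps\sqrt{d/n}$ for an adversary who sees the data. Canonne, Hopkins, Li, Liu and Narayanan \cite{chlln} show that an oblivious adversary is weaker, and their rate contains $\eps^{3/2}\sqrt{d/n}$. Our first separation is a design-based counterpart of theirs. We borrow two of their ideas: the gain comes from the cross term between clean and corrupted sums, and the second moment of the row sums of the Gram matrix is informative.

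Our problem differs in two ways. The null is distribution-free, so their tests do not apply. The alternative is uncorrupted, so lower bounds that corrupt it do not apply. Indeed, in \cite{chlln} the term $\eps^{3/2}\sqrt{d/n}$ is already forced by independent contamination. Here it is not, and this is the source of our second separation.

The quadratic statistic below goes back to \cite{bs}, and the second-moment method to \cite{is}. That finite exchangeable laws are signed mixtures of product laws is classical \cite{ks}. Gaussian linearization after a diagonal shift is a standard tool for spin systems \cite{bbod}.

\section{Setup and Statistical Framework}\label{sec:setup}

\subsection{Notation and Identification Assumption}

Unit $i\in[n]$ has potential outcomes $y_i(0),y_i(1)\in\mathbb R^d$ and potential reporting indicators $r_i(0),r_i(1)\in\{0,1\}$. The list of these values is the \emph{population} $\theta$. All populations satisfy the following condition.

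\begin{assumption}[Monotonicity]
$r_i(0)\le r_i(1)$ for every unit $i$.
\end{assumption}

The always-reporters are $\A=\{i:r_i(0)=1\}$, and $n_A=|\A|$. If-reporters have $r_i(0)<r_i(1)$, and never-reporters have $r_i(1)=0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

\subsection{Experimental Design and Data}

The number $n$ is even, and $n/2$ units chosen uniformly at random are treated. We observe the assignments $D_i$, the indicators $R_i=r_i(D_i)$, and $Y_i=y_i(D_i)$ whenever $R_i=1$. The treated and control arms contain $N_1$ and $N_0$ reporters. As in \cite{cy}, $\mathbb A(D,R)$ is the set of always-reporter indicators compatible with the data: those $A\in\{0,1\}^n$ with $A_i=R_i$ for controls and $A_i\le R_i$ for treated units.

\subsection{Problem Statement}

The sharp and weak null hypotheses are
\[
\mathrm H_0^s:\ y_i(1)=y_i(0)\ \text{ for all } i\in\A,\qquad\qquad
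\mathrm H_0^w:\ \sum_{i\in\A}\{y_i(1)-y_i(0)\}=0 .
\]
Neither restricts the if-reporters. Fix $\alpha\in(0,1/4]$. A test $\psi\in\{0,1\}$ is a function of the data and of independent auxiliary randomness.

\begin{definition}\label{def:classes}
A test $\psi$ is
\begin{enumerate}[label=(\roman*)]
\item \emph{sampling-valid} if it rejects with probability at most $\alpha$ whenever the units are drawn independently from a common law under which $\mathrm H_0^s$ holds almost surely;
\item \emph{design-valid} if $\Prob_\theta(\psi=1)\le\alpha$ for every population $\theta$ satisfying $\mathrm H_0^s$;
\item a \emph{deletion test} if $\psi=\min_{A\in\mathbb A(D,R)}\psi_A$, where $\psi_A$ uses outcomes only through $(Y_i)_{i:A_i=1}$, and $\Prob_\theta(\psi_A=1)\le\alpha$ whenever $\theta$ satisfies $\mathrm H_0^s$ and $A$ is its true always-reporter indicator.
\end{enumerate}
\end{definition}

Deletion tests are design-valid, and design-valid tests are sampling-valid. Algorithm~1 of \cite{cy} is a deletion test: set $\psi_A=1$ if $A$ is pruned by the pretest or has a small p-value. This remains so for any other statistic computed from the hypothesized always-reporters, and any other valid pretest based on them.

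We evaluate power in the multivariate version of the simulation model of \cite{cy}. Under $\Prob_{\mu,\tau}$ the units are independent. Each is an always-reporter with probability $\pi\ge1/2$, an if-reporter with probability $\eps\le 1-\pi$, and otherwise a never-reporter. Independently of this,
\[
y_i(0)\sim\N(\mu,I_d),\qquad y_i(1)=y_i(0)+\tau,\qquad |\mu|\le1,\quad|\tau|\le1 .
\]

\begin{definition}
The \emph{detection threshold} of a class of tests is the infimum of those $t\in(0,1]$ for which some test in the class has power at least $0.9$ under every $\Prob_{\mu,\tau}$ with $|\mu|\le1$ and $t\le|\tau|^2\le1$. It equals $1$ if there is no such $t$. The thresholds of the three classes are denoted $\Delta_\sam\le\Delta_\des\le\Delta_\del$.
\end{definition}

\section{Statistical Procedures}\label{sec:proc}

We begin with the idea. Suppose the treated-minus-control sum of outcomes is $S+v$, where $S$ comes from always-reporters and $v$ from if-reporters. The total is observed, while $v$ changes with the hypothesized latent set. Deletion leads to the statistic
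\[
|S|^2=|S+v|^2-2\ip{S+v}{v}+|v|^2 .
\]
The middle term is linear in $v$, and in high dimension a suitable choice of units makes it large. Retaining the if-reporters leads instead to $|S+v|^2-|v|^2$, which has no such term.

Below, $k=C_0/\alpha$, where $C_0$ is a sufficiently large absolute constant. For the sharp null, any $k\ge\sqrt{8/\alpha}$ suffices.

\subsection{The Retention Test}

\begin{procedure}\label{alg:ret}\leavevmode
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item List the reporters of each arm in uniformly random order. For $p\le M=\min\{N_1,N_0\}$, let $Z_p$ be the $p$th treated outcome minus the $p$th control outcome. For $V\subset[M]$ put
\[
Q(V)=\sum_{p\ne q\in V}\ip{Z_p}{Z_q},\qquad z_V=\sum_{p\in V}Z_p,\qquad \hG=\sum_{p\le M}Z_pZ_p' .
\]
\item Let $\mb=(N_1-N_0)_++\sqrt{n/\alpha}$.
\item For each $V$ with $|V|\le\mb$, set $s_p=1$ on $V$, draw independent uniform signs $s_p$ elsewhere, and compute
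\[
p(V)=\Prob_s\Big(\sum_{p\ne q}s_ps_q\ip{Z_p}{Z_q}\ge Q([M])\Big).
\]
\item Return $\ret=1$ if $\max_{|V|\le\mb}p(V)\le\alpha/2$, and $\ret=0$ otherwise.
\end{enumerate}
\end{procedure}

To allow for heterogeneous effects, define $\het=1$ if and only if $\mb\le M/2$ and, for every $V$ with $|V|\le\mb$,
\begin{equation}\label{eq:het}
Q([M])-Q(V)>k\Big\{\|\hG\|_F+(z_V'\hG z_V)^{1/2}+\frac{\mb^2}{M^2}\tr\hG\Big\}.
\end{equation}

\subsection{The Moment Tests}

The search over $V$ can be replaced by the Cauchy--Schwarz inequality. If a few if-reporters account for a large difference in means, they must also create a large difference in second moments.

\begin{procedure}\label{alg:mom}\leavevmode
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item Let $h=\lfloor n/4\rfloor$ and draw independent uniform signs $s_1,\dots,s_{2h}$. For each $j$, draw an unused unit uniformly from the treated arm if $s_j=1$ and from the control arm otherwise, and relabel it $j$. Put $x_j=Y_j$ if $R_j=1$ and $x_j=0$ otherwise. Let $\I$ and $\J$ be the first and last $h$ labels.
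\item Let $\mb=k\sqrt h+\max\{0,\sum_{\I}s_iR_i,\sum_{\J}s_jR_j\}$.
\item For $i\in\I$ and $j\in\J$ let $K_{ij}=\ip{x_i}{x_j}$, $w_i=\sum_js_jK_{ij}$ and $u_i=\sum_jK_{ij}^2$. Put
\begin{gather*}
T_1=\sum_is_iw_i,\qquad T_2=\sum_is_i(w_i^2-u_i),\\
e_1=\big|(w_i^2-u_i)_i\big|+|u|+\|K'\diag(s_\I)K\|_F,\qquad e_2=\mb^2\max_{i,j}K_{ij}^2 .
\end{gather*}
\item Return $\mom=1$ if and only if
\begin{equation}\label{eq:mom}
T_1^2>2k^2|w|^2+8\mb\{T_2+7k^3(e_1+e_2)\}.
\end{equation}
\end{enumerate}
\end{procedure}

The test $\iid$ makes two changes. Each $K_{ij}$ is clipped to $[-B,B]$ with $B=20\sqrt d\log n$, and $e_2=\sqrt h\,\mb B^2$. None of the tests uses $\eps$ or $\pi$.

\section{Statistical Guarantees}\label{sec:guar}

\subsection{Optimal Detection Thresholds}

Let $\gamma_0=\sqrt d/n+\eps^2$ and
\begin{gather*}
\gamma_\del=\gamma_0+\eps\sqrt{d/n},\qquad
\gamma_\des=\gamma_0+\eps^{3/2}\sqrt{d/n},\\
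\gamma_\sam=\gamma_0+\min\{\eps^{3/2},\eps^{1/2}n^{-1/4}\}\sqrt{d/n}.
\end{gather*}

\begin{theorem}\label{thm:main}
There are positive constants $c$, $C$ and $n_0$, depending only on $\alpha$, such that for all $n\ge n_0$, all $d$, $\pi$ and $\eps$, and each $\bullet\in\{\del,\des,\sam\}$,
\[
c\min\Big\{1,\frac{\gamma_\bullet}{\log n}\Big\}\le\Delta_\bullet\le\min\{1,\,C\gamma_\bullet\log n\}.
\]
\end{theorem}

\begin{remark}
Ignore logarithms. For $d=n$ and $\eps=n^{-1/6}$, the thresholds are $\Delta_\del=n^{-1/6}$, $\Delta_\des=n^{-1/4}$ and $\Delta_\sam=n^{-1/3}$. The first separation needs far fewer outcomes than this: for $d\le n^{2/3}$ and $\eps=d^{1/4}n^{-1/2}$, deletion loses a factor $d^{1/4}$. For $d\ge n^{2/3}$, the retention test keeps the no-attrition rate $\sqrt d/n$ with up to $n^{2/3}$ if-reporters. Deletion tests keep it only up to $n^{1/2}$.
\end{remark}

\subsection{Size and Power of the Procedures}

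For a population satisfying $\mathrm H_0^w$, let $x_i(a)$ be $y_i(a)$ minus the common always-reporter mean, and put $\Gamma=\sum_{i\in\A}\sum_{a\in\{0,1\}}x_i(a)x_i(a)'$. The \emph{maximal leverage} $\delta(\theta)$ is the least $\delta\ge0$ such that
\[
\ip{x_i(a)}{w}^2\le\delta\,w'\Gamma w\qquad\text{for all } i\in\A,\ a\in\{0,1\},\ w\in\mathbb R^d .
\]

\begin{theorem}\label{thm:size}
Let $n\ge16$ and $d\ge 1$.
\begin{enumerate}[label=(\roman*)]
\item The tests $\ret$, $\het$ and $\mom$ are design-valid, and $\iid$ is sampling-valid.
\item For every population satisfying $\mathrm H_0^w$, $\ \Prob_\theta(\het=1)\le\alpha+C_0\,\delta(\theta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) gives uniform asymptotic validity under the weak null over any class with vanishing leverage. For $d=1$, Assumption~2 of \cite{cy} implies $\delta(\theta)=O(n^{-1/2})$. In general, vanishing leverage allows $d$ to grow at any rate $o(n)$. The correlation between potential outcomes is unrestricted.
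\end{remark}

\begin{theorem}\label{thm:power}
There are $C$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$ the following tests have power at least $0.9$ under $\Prob_{\mu,\tau}$:
\begin{enumerate}[label=(\roman*)]
\item $\ret$ if $|\tau|^2\ge C\gamma_\des\log n$, and also $\het$ if in addition $d\le n$;
\item $\mom$ if $|\tau|^2\ge C\{\gamma_0+(\eps^{3/2}\log n+\eps^{1/2}n^{-1/4})\sqrt{d/n}\}$;
\item $\iid$ if $|\tau|^2\ge C\{\gamma_0+\eps^{1/2}n^{-1/4}\sqrt{d/n}\,\log n\}$;
\item the deletion test of Section~\ref{app:delpower} if $|\tau|^2\ge C\gamma_\del\log n$.
\end{enumerate}
\end{theorem}

\subsection{Limits on Power}

\begin{theorem}\label{thm:lower}
There are absolute constants $c\in(0,1/100]$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<t\le c$, and draw $\tau\sim\N(0,(t/d)I_d)$. The average of $\Prob_{\mu,\tau}(\psi=1)$ is at most $\alpha+1/4$ in each of these cases:
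\begin{enumerate}[label=(\roman*)]
\item $\psi$ is sampling-valid, $\mu=0$, and $t\le c\max\{\sqrt d/n,\ \eps^2/\log n\}$;
\item $\psi$ is sampling-valid, $\mu=0$, $n^{-1/2}\le\eps\le d/n$, and $t\le c\min\{\eps^{3/2},\eps^{1/2}n^{-1/4}\}\sqrt{d/n}$;
\item $\psi$ is design-valid, $\mu=-\tau/2$, $n^{-1/2}\le\eps\le d/n$, and $t\le c\,\eps^{3/2}\sqrt{d/n}/\log n$;
\item $\psi$ is a deletion test, $\mu=0$, and $t\le c\,\eps\sqrt{d/n}/\log n$.
\end{enumerate}
In cases (iii) and (iv), the average is at most $\alpha+o(1)$, uniformly as $n\to\infty$.
\end{theorem}

\begin{remark}
The separation does not require vanishing attrition. Fix a small $\eps>0$. Then $\iid$ detects effects with $|\tau|^2$ of order $\eps^2$ as long as $d=o(n^{3/2}/\log^2n)$. Once $d\ge\eps^{-3}n\log^2n$, every design-valid test has asymptotically trivial average power against effects whose size is an absolute constant.
\end{remark}

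\begin{remark}
The proof of (iii) applies to any assignment mechanism that is independent of the population. The bound also covers the permutation tests of \cite{bck} applied to $\mathrm H_0^s$, since their Lemma~1 makes them design-valid.
\end{remark}

\section{Implementation and Limitations}\label{sec:impl}

Algorithm~\ref{alg:mom} takes $O(n^2d+n^3)$ arithmetic operations and needs no integer programming. Up to logarithms, $\mom$ attains $\gamma_\des$ whenever $\eps\ge n^{-1/4}$. For $\eps=n^{-a}$ with any $a\in(0,1/2)$, it improves polynomially on the term $\eps\sqrt{d/n}$ that every deletion test incurs. Algorithm~\ref{alg:ret} is optimal for all $\eps$, but it searches over subsets. We do not know whether $\gamma_\des$ can always be attained in polynomial time when $\eps<n^{-1/4}$.

Our results concern rates. The constants in \eqref{eq:het} and \eqref{eq:mom} come from Chebyshev's inequality and are not tuned for practice, and we report no simulations. The upper bounds are proved for equal arms, and the weak-null guarantee only for $\het$.

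\appendix
\section{Proofs}

Section~\ref{app:size} proves Theorem~\ref{thm:size}, and Section~\ref{app:power} proves Theorem~\ref{thm:power}. The design-based lower bound is in Section~\ref{app:design}, and the rest of Theorem~\ref{thm:lower} is in Section~\ref{app:other}. Theorem~\ref{thm:main} is assembled in Section~\ref{app:main}.

\subsection{Notation and Standard Facts}

Let $\phi_\mu$ be the density of $\N(\mu,I_d)$ and $\phi=\phi_0$. Put $\rho=|\tau|$, $\beps=\eps+n^{-1/2}$ and $\eta=\eps/(\pi+\eps)$. Thus $\eta$ is the share of if-reporters among treated reporters, and $\eps\le\eta\le\min\{2\eps,1/2\}$. Replacing $\eps$ by $\beps$ changes each $\gamma_\bullet$ by at most a constant factor. The symbol $\lesssim$ hides an absolute constant, except in Section~\ref{app:power}, where the constant may depend on $\alpha$. We use four known results.

\begin{enumerate}[label=(F\arabic*)]
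\item \cite{lm} For $x>0$, $\Prob(\chi^2_j\ge j+2\sqrt{jx}+2x)\le e^{-x}$ and $\Prob(\chi^2_j\le j-2\sqrt{jx})\le e^{-x}$.
\item \cite{ds} An $m\times d$ standard Gaussian matrix $G$ satisfies, with probability at least $1-2e^{-x^2/2}$, both $\|G\|\le\sqrt d+\sqrt m+x$ and $\|GG'-dI_m\|\le2\sqrt d(\sqrt m+x)+(\sqrt m+x)^2$.
\item \cite{dsh} The random transposition walk on $N$ items has spectral gap $2/N$. Hence, for a uniform permutation $\sigma$,
$\Var f(\sigma)\le(4N)^{-1}\sum_{j,l}\E\{f(\sigma)-f(\sigma\circ(j\,l))\}^2$.
\item \cite{hoeff63} A convex function of a hypergeometric variable has expectation at most that under the corresponding binomial law.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

\subsubsection{The retention tests under the sharp null}

Let $a_1$ and $a_0$ count the treated and control always-reporters. The difference $a_0-a_1$ has mean zero and variance
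\begin{equation}\label{eq:count}
n_A(n-n_A)/(n-1)\le\min\{n_A,n/2\}.
\end{equation}
There are $N_1-N_0+(a_0-a_1)$ treated if-reporters. Let $V^*$ be the set of pairs containing one. Chebyshev's inequality gives $\Prob(|V^*|>\mb)\le\alpha/2$.

Let $\mathcal F$ record the assignments of the units outside $\A$ and the list positions of the treated if-reporters. It determines $M$, $\mb$ and $V^*$. Given $\mathcal F$, the always-reporters fill the remaining $n_A$ list positions uniformly at random. Exchanging the members of a pair $p\notin V^*$ preserves this law, and under $\mathrm H_0^s$ it changes the sign of $Z_p$. So $p(V^*)$ is a valid p-value, and $\ret$ has level $\alpha$.

For any $V$, the statistic in Step 3 has mean $Q(V)$ under the random signs, and variance
\begin{equation}\label{eq:signvar}
2\sum_{p\ne q\notin V}\ip{Z_p}{Z_q}^2+4\sum_{p\notin V}\ip{Z_p}{z_V}^2\le2\|\hG\|_F^2+4z_V'\hG z_V .
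\end{equation}
Thus \eqref{eq:het} implies $p(V)\le4/k^2\le\alpha/2$. Hence $\het\le\ret$, and $\het$ is design-valid.

\subsubsection{The weak null}

If $\Gamma=0$, the sharp null holds. Otherwise $\delta=\delta(\theta)\ge1/(2n_A)$, so we may assume $n_A\ge12$. Since $M\ge\min\{a_0,a_1\}$, \eqref{eq:count} gives $\Prob(M<n_A/3)\le9/n_A\le18\delta$.

Condition on $\mathcal F$ and write $V=V^*$. It suffices to bound the conditional rejection probability by $\alpha/2+O(\delta)$ when $|V|\le\mb\le M/2$ and $M\ge n_A/3$. In that case $M'=M-|V|\ge n_A/6\ge2$.

Let $S=\sum_{p\notin V}Z_p$. Write $z_V=v_0-W$, where $v_0$ is fixed and $W$ is the sum of $x_i(0)$ over the controls in the pairs of $V$. The left side of \eqref{eq:het} is
\[
f=|S|^2+2\ip{S}{z_V}-\sum_{p\notin V}|Z_p|^2 .
\]

\emph{Mean.} If $i$ and $i'$ occupy two given distinct positions, then
\begin{equation}\label{eq:cross}
\E\,x_i(a)x_{i'}(b)'=-\frac{1}{n_A(n_A-1)}\sum_{l\in\A}x_l(a)x_l(b)' .
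\end{equation}
With $\tau_l=x_l(1)-x_l(0)$, this gives
\[
\E f=\frac{\sum_{l\in\A}\{-M'(M'-1)|\tau_l|^2+2M'|V|\ip{\tau_l}{x_l(0)}\}}{n_A(n_A-1)}
\le\frac{2|V|^2\tr\Gamma}{n_A(n_A-1)}\le\frac{4\mb^2}{M^2}\tr\Gamma .
\]
Here we completed the square in $\tau_l$ and used $M\le N_0\le n_A$.

\emph{Variance.} Exchanging two always-reporters changes each of $S$ and $z_V$ by a signed sum of at most four of their vectors $x_i(a)$. It changes at most two terms $|Z_p|^2$. The squared change in $f$ is therefore at most a constant times
\[
\sum_i\sum_a\big\{\ip{S}{x_i(a)}^2+\ip{z_V}{x_i(a)}^2+|x_i(a)|^4\big\},
\]
where $i$ ranges over the two units and their partners in pairs outside $V$. We have $\sum_{i\in\A}\sum_a|x_i(a)|^4\le\|\Gamma\|_F^2$. The variance formula for simple random sampling gives $\E SS'\preceq2\Gamma$ and $\E WW'\preceq\Gamma$. By (F3),
\[
\Var f\lesssim\E\big(S'\Gamma S+z_V'\Gamma z_V\big)+\|\Gamma\|_F^2\lesssim\|\Gamma\|_F^2+v_0'\Gamma v_0 .
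\]

\emph{Estimating the scale.} Let $\hG_0=\sum_{p\notin V}Z_pZ_p'$. Then $\hG_0\preceq\hG$ and $\hG_0\preceq2\Gamma$. By \eqref{eq:cross}, $\E Z_pZ_p'\succeq\Gamma/(2n_A)$ for $p\notin V$, so $\E\hG_0\succeq\Gamma/12$. For a fixed matrix $H\succeq0$, (F3) and the definition of $\delta$ give
\[
\Var\tr(H\hG_0)\lesssim\sum_{i\in\A}\sum_a\{x_i(a)'Hx_i(a)\}^2\le\delta\{\tr(H\Gamma)\}^2 .
\]
So $\tr(H\Gamma)\le24\tr(H\hG_0)$ with probability $1-O(\delta)$. Apply this to $H=I_d$, $H=\Gamma$ and $H=v_0v_0'$. We obtain $\tr\Gamma\le24\tr\hG$, $\|\Gamma\|_F\le24\|\hG\|_F$, and
\[
(v_0'\Gamma v_0)^{1/2}\lesssim(v_0'\hG_0v_0)^{1/2}\le(z_V'\hG z_V)^{1/2}+(2W'\Gamma W)^{1/2}.
\]

Outside an event of probability $\alpha/2$, both $f\le\E f+2(\Var f/\alpha)^{1/2}$ and $W'\Gamma W\le4\|\Gamma\|_F^2/\alpha$. When all these bounds hold, $f$ is at most $C_0/\alpha$ times the braces in \eqref{eq:het}, and $\het=0$. This proves part (ii).

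\subsubsection{The moment tests}

Given the signs, the law of the units drawn in Step 1 is invariant under relabeling the population. They therefore form a uniform ordered sample that is independent of the signs. Let $V\subset\I$ and $V'\subset\J$ be the treated if-reporters, and let $K_V$ consist of the rows of $K$ indexed by $V$. Since $\sum_\I s_iR_i-|V|$ is a sum of at most $h$ independent signs, and likewise for $\J$, we have $|V|,|V'|\le\mb$ with probability at least $1-2/k^2$.

First condition on everything except the signs of the always-reporters in $\I$. Under $\mathrm H_0^s$, this fixes $K$, $w$ and $u$. Let $U=\sum_{i\in V}(w_i^2-u_i)$. By Chebyshev's inequality, with probability at least $1-3/k^2$,
\begin{equation}\label{eq:rows}
\begin{gathered}
\Big|T_1-\sum_{i\in V}w_i\Big|\le k|w|,\qquad |T_2-U|\le k\big|(w_i^2-u_i)_i\big|,\\
\|K'\diag(s_\I)K-K_V'K_V\|_F\le k|u| .
\end{gathered}
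\end{equation}

Next let $a_j=s_j(K_{ij})_{i\in V}$ for $j\in\J$. Then $U=\sum_{j\ne l}\ip{a_j}{a_l}$ and $\sum_{i\in V}w_i=\sum_j\ip{\one}{a_j}$. We condition differently for the two tests.
\begin{itemize}
\item For $\mom$, condition on everything except the signs of the always-reporters in $\J$. The $a_j$ are independent, constant for $j\in V'$, and centered for $j\notin V'$.
\item For $\iid$, under random sampling, condition on the units and signs in $\I$. The $a_j$ are independent and identically distributed.
\end{itemize}
Put $b=\sum_j\E a_j$ and $\Omega=\|\sum_j\E a_ja_j'\|_F$. With $\tilde a_j=a_j-\E a_j$,
\[
U=|b|^2-\sum_j|\E a_j|^2+2\sum_j\ip{\tilde a_j}{b-\E a_j}+\sum_{j\ne l}\ip{\tilde a_j}{\tilde a_l}.
\]
Whenever $a_j$ is not constant, $b-\E a_j$ equals $b$ or $(1-1/h)b$. Hence $\Var U\le4|b|^2\Omega+2\Omega^2$. Also $\Var(\sum_{i\in V}w_i)\le|V|\Omega$. So with probability at least $1-2/k^2$,
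\begin{equation}\label{eq:cols}
\tfrac34|b|^2\le U+\sum_j|\E a_j|^2+6k^2\Omega,\qquad
\Big(\sum_{i\in V}w_i\Big)^2\le2|V|(|b|^2+k^2\Omega).
\end{equation}

For $\mom$, we have $\sum_j|\E a_j|^2\le|V||V'|\max K_{ij}^2\le e_2$ and $\Omega=\|K_V'K_V\|_F$. For $\iid$, we have $\sum_j|\E a_j|^2=|b|^2/h\le|b|^2/4$. In that case $|a_j|^2\le|V|B^2$, so with probability at least $1-1/k^2$,
\[
\Omega\le\|K_V'K_V\|_F+k\sqrt h\,|V|B^2\le\|K_V'K_V\|_F+ke_2 .
\]
In both cases \eqref{eq:rows} and \eqref{eq:cols} yield
\[
|b|^2+k^2\Omega\le2\{T_2+7k^3(e_1+e_2)\},\qquad T_1^2\le2k^2|w|^2+4\mb(|b|^2+k^2\Omega).
\]
Thus \eqref{eq:mom} fails, except on events of total probability at most $8/k^2\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

Here ``with high probability'' means with probability at least $0.999$, for suitable implicit constants and large $n$. Each argument uses fewer than one hundred such events. The constant $C$ of the theorem is chosen last. In every case, the hypothesis makes $\beps/\rho$ and $\sqrt d/(n\rho^2)$ as small as we wish. For both algorithms, $\sqrt n\lesssim\mb\lesssim\beps n$ with high probability. Put $x=3\mb\log n$, so that
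\begin{equation}\label{eq:budget}
n\sqrt d+\mb\sqrt{dx}+\mb x\lesssim n^2\gamma_\des\log n .
\end{equation}

\subsubsection{The retention tests}

With high probability $M\ge n/5$, and then $\mb\le M/2$. Given $D$, $R$ and the lists, $Z_p=\tau+G_p$ with independent $G_p\sim\N(0,2I_d)$. The statistic $Q([M])$ has mean $M(M-1)\rho^2$ and variance $\lesssim n^3\rho^2+n^2d$. So $Q([M])\gtrsim n^2\rho^2$ with high probability.

With $G_V=\sum_{p\in V}G_p$,
\[
Q(V)=|V|(|V|-1)\rho^2+2(|V|-1)\ip{\tau}{G_V}+|G_V|^2-\sum_{p\in V}|G_p|^2 .
\]
Here $|G_V|^2\sim2|V|\chi^2_d$, $\sum_V|G_p|^2\sim2\chi^2_{|V|d}$ and $\ip\tau{G_V}\sim\N(0,2|V|\rho^2)$. There are at most $n^{\mb}$ sets with $|V|\le\mb$. By (F1) and a union bound, with high probability all of them satisfy
\[
Q(V)\lesssim\mb\sqrt{dx}+\mb x,\qquad |z_V|^2\lesssim\mb(d+x).
\]

If $d\le n$, (F2) gives $\|\hG\|\lesssim n$ with high probability. The three terms in the braces of \eqref{eq:het} are then $\lesssim n\sqrt d$, $\lesssim n\sqrt d+\mb x$ and $\lesssim\mb^2$. By \eqref{eq:budget}, $\het=1$, and hence $\ret=1$.

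If $d>n$, let $K^\circ$ be the Gram matrix of the $Z_p$ with its diagonal set to zero. By (F2), with high probability the Gram matrix is within $O(\sqrt{nd})$ of $2dI_M$ in operator norm; the terms involving $\tau$ contribute $O(n)$. Thus $\|K^\circ\|\lesssim\sqrt{nd}$. The left side of \eqref{eq:signvar} is at most $6M\|K^\circ\|^2\lesssim n^2d$. Chebyshev's inequality and \eqref{eq:budget} give $p(V)\le\alpha/2$ for all $|V|\le\mb$.

\subsubsection{The moment tests}

Gaussian tail bounds give $\max|K_{ij}|\le B$ before clipping, with probability $1-O(1/n)$. We may therefore work with the unclipped matrix. The pairs $(s_j,x_j)$ are independent and identically distributed. They satisfy $\E\ip{x_j}{v}^4\lesssim|v|^4$ for fixed $v$, and $\E|x_j|^4\lesssim d^2$, so $\E K_{ij}^4\lesssim d^2$. Put $z_j=s_jx_j$ and $p_1=(\pi+\eps)/2$. Then
\[
a=\E z_j=p_1\tau+\tfrac\eps2\mu,\qquad
H=\E s_jx_jx_j'=\tfrac\eps2(I_d+\mu\mu')+p_1(\tau\tau'+\mu\tau'+\tau\mu').
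\]
Hence $\rho/5\le|a|\le\rho$, $\|H\|\lesssim\rho$ and $\|H\|_F\lesssim\eps\sqrt d+\rho$.

Let $g=\sum_\J z_j$ and $L=n^2\rho^2+nd$, so that $w_i=\ip{x_i}{g}$ and $\E|g|^2\lesssim L$. The statistic $T_1$ has mean $h^2|a|^2$ and variance $\lesssim n^3\rho^2+n^2d$. By Markov's inequality, applied conditionally on $g$ where needed, with high probability
\begin{equation}\label{eq:T1}
T_1\gtrsim n^2\rho^2,\qquad |g|^2\lesssim L,\qquad|w|^2\lesssim nL,\qquad\big|(w_i^2)_i\big|+|u|\lesssim\sqrt nL .
\end{equation}
The $(j,l)$ entry of $K'\diag(s_\I)K$ has second moment at most $h\,\E K_{ij}^2K_{il}^2+h^2\E(x_j'Hx_l)^2$. Summing over entries gives
\[
\E\|K'\diag(s_\I)K\|_F^2\lesssim n^3d^2+n^4\|H\|_F^2 .
\]
Given the data in $\J$, the variance of $T_2$ is $\lesssim nL^2$ with high probability, and its mean is $h\sum_{j\ne l}z_j'Hz_l$. This last quantity has expectation $O(n^3\rho^3)$ and variance $\lesssim n^5|Ha|^2+n^4\|H\|_F^2$. Since $\rho\ge n^{-1/2}$, we conclude that with high probability
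\[
|T_2|+e_1\lesssim n^3\rho^3+n^{3/2}d+n^2\eps\sqrt d .
\]

Divide \eqref{eq:mom} by $n^4$. The left side is $\gtrsim\rho^4$, and the right side is
\[
\lesssim\frac{\rho^2}n+\frac d{n^2}+\beps\rho^3+\frac{\beps d}{n^{3/2}}+\frac{\beps^2\sqrt d}n+\frac{\mb e_2}{n^4}.
\]
The last term is $\lesssim\beps^3d\log^2n/n$ for $\mom$, and $\lesssim\beps^2d\log^2n/n^{3/2}$ for $\iid$. Under the respective hypotheses, each term is an arbitrarily small multiple of $\rho^4$ when $C$ is large. This proves (ii) and (iii).

\subsubsection{An optimal deletion test}\label{app:delpower}

Use Step 1 of Algorithm~\ref{alg:mom} and put $T_1(A)=\sum_{i,j}A_iA_js_is_jK_{ij}$. Let $\psi_A=1$ if at least one of the following holds:
\[
\Big|\sum_\I A_is_i\Big|>k\sqrt h,\qquad\Big|\sum_\J A_js_j\Big|>k\sqrt h,\qquad T_1(A)>k\Big(\sum_{i,j}A_iA_jK_{ij}^2\Big)^{1/2}.
\]
At the true $A$, this has level $3/k^2\le\alpha$. So $\min_A\psi_A$ is a deletion test.

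A compatible $A$ for which the first two inequalities fail deletes sets $V\subset\I$ and $V'\subset\J$ of at most $\mb$ treated reporters each. With $\tilde w_j=\sum_is_iK_{ij}$,
\[
T_1(A)=T_1-\sum_{i\in V}w_i-\sum_{j\in V'}\tilde w_j+\Big\langle\sum_{i\in V}x_i,\sum_{j\in V'}x_j\Big\rangle .
\]
With high probability, $\max|w_i|+\max|\tilde w_j|\lesssim\sqrt{L\log n}$ and $\|K\|_F\lesssim n\sqrt d$. Given the signs and reporting indicators, the two sums in the inner product are independent Gaussian vectors. Their means have norm at most $2\mb$, and their covariances are $|V|I_d$ and $|V'|I_d$. By (F1) and a union bound over at most $n^{2\mb}$ pairs of sets, the inner product is uniformly $O(\mb\sqrt{dx}+\mb x)$ with high probability. Finally,
\[
\mb\sqrt{L\log n}\lesssim n^2\beps\big(\rho+\sqrt{d/n}\big)\sqrt{\log n}.
\]
When $\rho^2\ge C\gamma_\del\log n$, \eqref{eq:budget} and \eqref{eq:T1} show that the third inequality holds for all such $A$. \qed

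\subsection{The Design-Based Lower Bound}\label{app:design}

We prove Theorem~\ref{thm:lower}(iii). Write $\beta=\tau/2\sim\N(0,\sigma^2I_d)$. Control outcomes have density $\phi_{-\beta}$ and treated outcomes have density $\phi_\beta$. The hypotheses give $\sqrt n\le\eps n\le d$ and
\begin{equation}\label{eq:small}
\sigma^2\sqrt{\eps nd}\le\frac{c\eps^2}{\log n},\qquad n\sigma^2\le c,\qquad n\sigma^4d\le\frac{c\eps^2}{\log n}.
\end{equation}
The absolute constants $C_1,\dots,C_4$ below are chosen in that order, and $c$ is chosen last.

\subsubsection{A signed prior on null populations}

The function
\[
q_\beta=\{\phi_\beta-(1-\eta)\phi_{-\beta}\}/\eta
\]
integrates to one but takes negative values. Define a signed measure $\Pi$ on populations as follows. Draw $\beta$, and draw the strata as in $\Prob_{\mu,\tau}$. Give the always-reporters independent outcomes $y_i(1)=y_i(0)$ with density $\phi_{-\beta}$. Give the treated outcomes of the if-reporters the product of the signed densities $q_\beta$. Set all other outcomes to zero, and integrate out $\beta$.

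The measure $\Pi$ is carried by populations satisfying $\mathrm H_0^s$. Since $\pi\phi_{-\beta}+\eps q_\beta=(\pi+\eps)\phi_\beta$, it induces exactly the same law of the observed data as the mixture of the $\Prob_{-\beta,2\beta}$. The average power of a design-valid test is therefore
\[
\int\Prob_\theta(\psi=1)\,\Pi(d\theta)\le\alpha\|\Pi\|_1,
\]
where $\|\Pi\|_1$ is the total mass of $|\Pi|$. We show that $\|\Pi\|_1\le1+o(1)$.

Condition on the strata. Let $m$ be the number of if-reporters, and let $O$ denote the always-reporters' outcomes. Given $O$, we have $\beta\sim\N(\bar\beta,\varsigma^2I_d)$ with $\varsigma^2=\sigma^2/(1+n_A\sigma^2)$. Moreover $\bar\beta\sim\N(0,(\sigma^2-\varsigma^2)I_d)$, and $\sigma^2-\varsigma^2\le n\sigma^4$. Let $Y$ be the $m\times d$ matrix whose rows $y_1,\dots,y_m$ are the if-reporters' outcomes. Write $\Prob_0$ and $\E_0$ for the standard Gaussian law of $Y$. Given $O$, the signed density of $Y$ relative to $\Prob_0$ is
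\[
f(Y)=\E\Big[\prod_{i\le m}\frac{q_\beta(y_i)}{\phi(y_i)}\,\Big|\,O\Big].
\]
Thus $\E_0f=1$, and $\|\Pi\|_1$ is the average of $\E_0|f|$ over the strata and $O$. The case $m=0$ is trivial, so let $m\ge1$.

\subsubsection{A crude second-moment bound}

Let $\beta$ and $\tilde\beta$ be conditionally independent draws given $O$, and let $u=\ip\beta{\tilde\beta}$. Since $\int\phi_a\phi_b/\phi=e^{\ip ab}$,
\[
\Big|\int q_\beta q_{\tilde\beta}/\phi\Big|=\Big|e^u+\frac{4(1-\eta)}{\eta^2}\sinh u\Big|\le e^{|u|}\Big(1+\frac{4|u|}{\eta^2}\Big).
\]
Unconditionally, $\beta+\tilde\beta$ and $\beta-\tilde\beta$ are independent Gaussian vectors. Polarization gives
\[
|u|\le n\sigma^4d+\sigma^2(|X-d|+|\tilde X-d|),
\]
with $X$ and $\tilde X$ independent $\chi^2_d$ variables. By (F1), the $L^{2m}$ norm of $X-d$ is $\lesssim\sqrt{md}+m$. By \eqref{eq:small} and $d\ge\eps n$, the $L^{2m}$ norm of $1+4|u|/\eta^2$ is therefore $\lesssim1+m/(\eps n)$. Also $\E e^{\ell|X-d|}\le2e^{2\ell^2d}$ for $0\le\ell\le1/4$. Taking $\ell=2m\sigma^2$ and using $m\le n$ gives $\E e^{2m|u|}\le4e^{6m}$. By Cauchy--Schwarz, for an absolute constant $C'$,
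\begin{equation}\label{eq:L2}
\E\,\E_0f^2\le\{C'(1+m/(\eps n))\}^m .
\end{equation}

The probability of exactly $m$ if-reporters is at most $(e\eps n/m)^m$. Choose $C_1\ge1$ so that its product with the square root of the bound \eqref{eq:L2} is at most $2^{-m}$ for all $m>m_0=\lceil C_1\eps n\rceil$. These values of $m$ contribute $o(1)$ to $\|\Pi\|_1$. From now on $m\le m_0$. Then $\sqrt n\le m_0\le2C_1d$, and \eqref{eq:L2} gives $\E\,\E_0f^2\le e^{C_2m_0}$.

Let $\Lambda=C_3\sqrt{m_0d}$ and $G=\{\|YY'-dI_m\|\le\Lambda\}$. By (F1) and (F2), we can choose $C_3$ and $C_4$ so that
\begin{equation}\label{eq:rare}
\max\big\{\Prob_0(\|YY'-dI_m\|>\Lambda/2),\ \Prob(\chi^2_{m_0}>C_4m_0),\ \Prob(\chi^2_d>C_4d)\big\}\le e^{-(C_2+7)m_0}.
\end{equation}
We also take $C_3$ large enough that $2m_0(d+\Lambda)+4d\le\Lambda^2/16$. Call $O$ \emph{typical} if $|\bar\beta|^2\le C_4n\sigma^4d$. By Cauchy--Schwarz and \eqref{eq:rare},
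\begin{equation}\label{eq:except}
\E\,\E_0\big[|f|\,1\{Y\notin G\text{ or }O\text{ is not typical}\}\big]\le2e^{-m_0}.
\end{equation}

\subsubsection{Linearization}

Fix a typical $O$. Put $\kappa=\varsigma^2/(1+m\varsigma^2)$ and $\nu=\bar\beta/(1+m\varsigma^2)$. For $s\in\{\pm1\}^m$, a Gaussian integral gives
\[
\E\Big[\prod_i\frac{\phi_{s_i\beta}(y_i)}{\phi(y_i)}\,\Big|\,O\Big]=c_0\exp\Big(\frac\kappa2|Y's|^2+\ip\nu{Y's}\Big),
\]
where $c_0$ depends on neither $s$ nor $Y$. The left side has $\E_0$-mean one, so Jensen's inequality gives $c_0\le e^{-\kappa md/2}$.

Let $\lambda=\kappa\Lambda$ and $\Sigma=\kappa\{YY'-(d-2\Lambda)I_m\}$. On $G$ we have $\lambda I_m\preceq\Sigma\preceq3\lambda I_m$. Because $s_i^2=1$,
\[
\kappa|Y's|^2=s'\Sigma s+\kappa(d-2\Lambda)m .
\]
Given $Y\in G$, draw $Z\sim\N(0,\Sigma)$ and put $X_i=Z_i+\ip\nu{y_i}$. Expand the product defining $f$ as a sum over $s$, and use $e^{s'\Sigma s/2}=\E[e^{\ip Zs}\mid Y]$. On $G$ this yields
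\begin{equation}\label{eq:HS}
f(Y)=c_1\E\Big[\prod_ig(X_i)\,\Big|\,Y\Big],\qquad g(x)=\frac{e^x-(1-\eta)e^{-x}}\eta=e^{-x}+\frac{2\sinh x}\eta,
\end{equation}
where $c_1=c_0e^{\kappa(d-2\Lambda)m/2}\le1$. The function $g$ satisfies
\begin{equation}\label{eq:g}
g(x)\ge0\ \text{ for }x\ge-\eta/2,\qquad g(x)\ge\tfrac12\ \text{ for }|x|\le\eta/8,\qquad|g(x)|\le e^{3|x|/\eta}.
\end{equation}
Removing the diagonal has made the arguments of $g$ small, since \eqref{eq:small} gives
\begin{equation}\label{eq:lambda}
\lambda+|\nu|^2\lesssim c\,\eta^2/\log n .
\end{equation}

Let $\mathbb B$ be the sub-probability law of $(Y,Z)$, with $Y\sim\Prob_0$ restricted to $G$. Let $\overline{\mathbb B}$ be the positive measure with density $c_1\prod_i|g(X_i)|$ relative to $\mathbb B$, and let $\omega$ be its total mass. Using $e^{|x|}\le e^x+e^{-x}$ and Gaussian moment generating functions, first in $Z$ and then in $Y$,
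\begin{equation}\label{eq:g2}
\int\prod_ig(X_i)^2\,d\mathbb B\le4^m\exp\{m(54\lambda+18|\nu|^2)/\eta^2\}\le e^{4m}.
\end{equation}
In particular $\omega<\infty$. We next show that negative factors carry a negligible fraction of $\omega$.

\subsubsection{Removing one unit}

Let $Y_-$, $Z_-$ and $\Sigma_-$ refer to the first $m-1$ units. Define
\[
F=\big\{\|Y_-Y_-'-dI_{m-1}\|\le\Lambda/2,\ \ Z_-'\Sigma_-^{-1}Z_-\le C_4m_0\big\}.
\]
Given $Y\in G$, the quadratic form is $\chi^2_{m-1}$. So \eqref{eq:rare} gives $\mathbb B(F^c)\le e^{-6m_0}$, and \eqref{eq:g2} with Cauchy--Schwarz gives $\overline{\mathbb B}(F^c)\le e^{-m_0}$.

The matrix $\Sigma_-$ does not involve $y_m$. We may thus generate $\mathbb B$ by drawing $(Y_-,Z_-)$, then an independent $y_m\sim\N(0,I_d)$, discarding the draw if $Y\notin G$, and finally drawing $Z_m$. Fix $(Y_-,Z_-)\in F$, and let $\E_m$ and $\Prob_m$ refer to the remaining draws. Gaussian conditioning shows that, on $G$, $X_m$ equals $\ip b{y_m}$ plus a centered Gaussian variable of conditional variance at most $3\lambda$, where
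\[
b=\nu+\kappa Y_-'\Sigma_-^{-1}Z_- .
\]
On $F$,
\[
|b-\nu|^2\le\kappa^2(d+\Lambda)\frac{C_4m_0}\lambda=\lambda\,\frac{C_4m_0(d+\Lambda)}{\Lambda^2}\lesssim\lambda .
\]
By \eqref{eq:lambda}, $\E_m[e^{\ell X_m}1_G]\le e^{\ell^2v/2}$ for all real $\ell$, with $v\lesssim c\eta^2/\log n$. For small $c$, this and \eqref{eq:g} imply
\[
\E_m\big[|g(X_m)|\,1\{X_m<-\eta/2\}1_G\big]\le n^{-3},\qquad\Prob_m(G,\ |X_m|>\eta/8)\le\tfrac14 .
\]

Adding the last row and column increases $\|Y_-Y_-'-dI_{m-1}\|$ by at most $|Y_-y_m|+\big||y_m|^2-d\big|$. This increment has second moment at most $2m_0(d+\Lambda)+4d\le\Lambda^2/16$. Hence $\Prob_m(G)\ge3/4$, and \eqref{eq:g} gives $\E_m[|g(X_m)|1_G]\ge1/4$.

Now integrate over $(Y_-,Z_-)\in F$ with weight $c_1\prod_{i<m}|g(X_i)|$. The upper and lower bounds just obtained give
\[
\overline{\mathbb B}(F,\ X_m<-\eta/2)\le4n^{-3}\,\overline{\mathbb B}(F)\le4n^{-3}\omega .
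\]
The measure $\overline{\mathbb B}$ is exchangeable in the $m\le n$ units. Therefore
\[
\overline{\mathbb B}\big(\min_iX_i<-\eta/2\big)\le4n^{-2}\omega+ne^{-m_0}.
\]

Off this event, the product in \eqref{eq:HS} is nonnegative. Since $\E_0f=1$,
\[
1+\E_0[|f|1_{G^c}]\ge\E_0[f1_G]\ge(1-8n^{-2})\omega-2ne^{-m_0}.
\]
Also $\E_0[|f|1_G]\le\omega$, and $m_0\ge\sqrt n$. It follows that $\E_0|f|\le1+o(1)+3\E_0[|f|1_{G^c}]$, uniformly over typical $O$. Averaging and using \eqref{eq:except} gives $\|\Pi\|_1\le1+o(1)$. \qed

\subsection{The Remaining Lower Bounds}\label{app:other}

Here $\mu=0$ and $\sigma^2=t/d$. Each null law below has the same stratum probabilities as $\Prob_{0,\tau}$, and always-reporter outcomes $\N(0,I_d)$. Given $(D,R)$, only the outcomes of the $N=N_1$ treated reporters need to be compared. Under the mixture of alternatives, they form an $N\times d$ matrix with independent $\N(0,I_N+\sigma^2\one\one')$ columns. Call this law $P_1$.

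\subsubsection{Proof of Theorem~\ref{thm:lower}(i)}

The Kullback--Leibler divergence of $P_1$ from the standard Gaussian law is
\[
\tfrac d2\{N\sigma^2-\log(1+N\sigma^2)\}\le n^2t^2/(4d).
\]
If $t\le c\sqrt d/n$, Pinsker's inequality gives the claim.

Suppose instead that $t\le c\eps^2/\log n$. With prior probability at least $0.9$, $|\tau|^2\le10t$. For such $\tau$,
\[
\zeta=\int\{(1-\eta)\phi-\phi_\tau\}_+\le\Prob_{y\sim\phi}\big(\ip\tau y-|\tau|^2/2<-\eta\big)\le n^{-2}.
\]
Give the if-reporters the density $\{\phi_\tau-(1-\eta)\phi\}_+/(\eta+\zeta)$. This defines a null law with independent units, under which a treated reporter's outcome is within total variation $\zeta$ of $\phi_\tau$. The power at $\tau$ is thus at most $\alpha+1/n$, and the average power is at most $\alpha+0.1+1/n$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}(ii)}

Given $\tau$, give the if-reporters the law $\N(\tau/\eta,I_d)$, and mix these null laws over the prior. Let $V$ be the set of treated if-reporters and $m=|V|$. Given $V$, the columns are independent $\N(0,I_N+\sigma^2\eta^{-2}\one_V\one_V')$.

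With probability at least $0.99-o(1)$, we have $N\ge n/5$ and $|m-\eta N|\le10\sqrt{\eta N}$. For large $n$ this implies $\eta N/2\le m\le2\eta N$. Fix such $N$ and $m$, so that $V$ is a uniform $m$-subset. It suffices to show that the resulting mixture is within $O(c)$ of $P_1$ in total variation. The hypotheses give
\begin{equation}\label{eq:samsmall}
d\sigma^4\lesssim c^2\min\{\eta^3/N,\ \eta/N^{3/2}\},\qquad\sigma^2N/\eta\lesssim c .
\end{equation}

First replace $\one_V/\eta$ by $(N/m)\one_V$. This changes one eigenvalue of the covariance by $O(\sigma^2\sqrt{\eta N}/\eta^2)$. The Kullback--Leibler cost is $\lesssim d\sigma^4N/\eta^3\lesssim c^2$.

Write $(N/m)\one_V=\one+\xi_V$, where $\xi_V\perp\one$, and put $a=(1+N\sigma^2)^{-1/2}\one$. Whiten the columns so that $P_1$ becomes standard Gaussian. The null covariance becomes $I_N+H_V$, where
\[
H_V=\sigma^2(\xi_V\xi_V'+\xi_Va'+a\xi_V'),\qquad\|H_V\|\lesssim c .
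\]
Let $V'$ be an independent copy of $V$, and $o=\ip{\xi_V}{\xi_{V'}}$. By a Gaussian integral, one plus the $\chi^2$ divergence of the mixture from $P_1$ equals $\E\det(I_N-H_VH_{V'})^{-d/2}$. These matrices have rank at most two, and
\[
\det(I_N-H_VH_{V'})=(1-\sigma^4|a|^2o)^2-\sigma^4o^2\ge1-x,\qquad x=\sigma^4(o^2+2|a|^2o).
\]
We have $|o|\le2N/\eta$ and $|a|^2\le N$. So \eqref{eq:samsmall} gives $|x|\le1/2$ and $x^2\le\sigma^4o^2$. Since $-\log(1-x)\le x+x^2$ in this range, one plus the divergence is at most $\E\exp\{d\sigma^4(|a|^2o+o^2)\}$.

Now $o=(N/m)^2\bar J$, where $\bar J=|V\cap V'|-m^2/N$ is a centered hypergeometric variable. The exponent is $\ell_1\bar J+\ell_2\bar J^2$, with
\[
0\le\ell_1\lesssim c^2\min\{\eta,\ 1/(\eta\sqrt N)\},\qquad0\le\ell_2\lesssim c^2/m .
\]
By (F4), $\log\E e^{2\ell_1\bar J}\lesssim\ell_1^2m^2/N\lesssim c^4$. Also by (F4), $\Prob(|\bar J|>y)\le2e^{-2y^2/m}$, so $\E e^{2\ell_2\bar J^2}\le1+O(c^2)$. By Cauchy--Schwarz the divergence is $O(c^2)$, and the total variation distance is $O(c)$. \qed

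\subsubsection{Proof of Theorem~\ref{thm:lower}(iv)}

Under the mixture of alternatives, we construct a compatible $A$ for which the retained data look like data from $\Prob_{0,0}$. Reveal the treated reporters' outcomes $Y_1,\dots,Y_N$ in turn. Given its predecessors, $Y_j$ has the density $p_j$ of $\N(b_j,(1+v_j)I_d)$. Here $v_j\le\sigma^2$, and $b_j\sim\N(0,(\sigma^2-v_j)I_d)$ with $\sigma^2-v_j\le n\sigma^4$. Set $A_j=1$ with probability
\[
\min\{1,\ (1-\eta)\phi(Y_j)/p_j(Y_j)\}.
\]

Under $\Prob_{0,0}$, with the true indicators, the pairs $(A_j,A_jY_j)$ are independent, with sub-density $(1-\eta)\phi$ on $\{A_j=1\}$. In our construction, the conditional sub-density given the past is $\min\{p_j,(1-\eta)\phi\}$. These two laws differ in total variation by
\[
\zeta_j=\int\{(1-\eta)\phi-p_j\}_+\le\Prob_{y\sim\phi}\Big(\log\frac{p_j(y)}{\phi(y)}<-\eta\Big).
\]
Using $\log(1+v)\le v$,
\[
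\log\frac{p_j(y)}{\phi(y)}\ge\frac{v_j(|y|^2-d)-dv_j^2+2\ip y{b_j}-|b_j|^2}{2(1+v_j)}.
\]
By hypothesis, $\sigma^2\sqrt{nd}\le c\eps/\log n$. So (F1) gives $|b_j|^2\lesssim n\sigma^4d\log n\le c^2\eps^2/\log n$, except with probability $n^{-2}$. For such $b_j$, the numerator is at least $-O(c\eps)$, except on a set of $\phi$-probability $2n^{-2}$. Hence $\E\zeta_j\le3n^{-2}$ for small $c$.

Coupling one step at a time, the law of $(A,D,R,(Y_i)_{A_i=1})$ is within $3/n$ of its law under $\Prob_{0,0}$. A deletion test satisfies $\psi\le\psi_A$, and $\psi_A$ sees no other data. Its average power is therefore at most $\alpha+3/n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bounds follow from Theorems~\ref{thm:size} and~\ref{thm:power}. For $\Delta_\sam$, use $\ret$ when $\eps\le n^{-1/4}$ and $\iid$ otherwise.

For the lower bounds, let $\tau\sim\N(0,(t/d)I_d)$ with $t\le1/100$. Chernoff's and Markov's inequalities give
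\[
\Prob(t/100\le|\tau|^2\le1)\ge1-(e^{0.99}/100)^{d/2}-t>0.8 .
\]
A class with threshold below $t/100$ would contain a test with average power above $0.72>\alpha+1/4$. So the threshold is at least $t/100$ whenever Theorem~\ref{thm:lower} applies at $t$.

Let $\gamma^*\ge\gamma_\bullet/3$ be the largest of the three terms of $\gamma_\bullet$, and take $t=c\min\{1,\gamma^*/\log n\}$. If $\gamma^*$ is $\sqrt d/n$ or $\eps^2$, case (i) applies to all three classes. Otherwise, case (iv) applies to deletion tests. For the other two classes, $\eps^{3/2}\sqrt{d/n}$ then exceeds both $\sqrt d/n$ and $\eps^2$. This forces $n^{-1/3}\le\eps\le d/n$, so case (iii) or case (ii) applies. \qed

\end{document}
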